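# Short Proofs and Counterexamples for Hyperbolic Neural Population Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2026) base their theory of hyperbolic population codes on two theorems, one on statistical hyperbolicity and one on memory capacity. We give elementary proofs of corrected versions of both. First, a first-moment estimate proves hyperbolicity whenever the function that converts overlaps into distances is finite at zero. The same estimate handles the logarithm, given one place field comparable in size to the environment. Next, the law of cosines and a packing bound prove recall, without Rauch comparison or a Chernoff argument. When noise is added in coordinates at the origin, we need the patterns to lie in a shell of bounded width. Finally, we show that neither added condition can be deleted. In the settings treated by the original proofs, both theorems are false as printed.

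## 1. Introduction

Hippocampal recordings point to a hyperbolic organization of spatial representations (Zhang et al., 2023). Wu et al. (2026) propose a mathematical account with two main results. Their Theorem 4.2 asserts that Gaussian place fields with exponential widths induce a statistically hyperbolic distance. Their Theorem 4.8 asserts that a hyperbolic associative memory recalls a number of patterns that is doubly exponential in the pattern radius. We ask **(i)** how simply hyperbolicity can be proved, **(ii)** how simply recall can be proved, and **(iii)** whether the printed statements hold in full.

For **(i)**, we average over the stimuli rather than the field centers. Independence then factors each expected overlap into two Gaussian integrals. This removes the point-process calculation and gives a stronger conclusion: the hyperbolicity constant tends to zero as the environment grows.

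For **(ii)**, one form of the law of cosines controls both the softmax weights and the recall error. It replaces the penalty decomposition, margin bridge, Rauch estimates and Chernoff bound of the original argument. The only probabilistic input is that a standard Gaussian vector in $\mathbb R^d$ usually has norm at most $2\sqrt d$.

For **(iii)**, the answer is no. **We do not prove the printed theorems at full strength, because each has a counterexample.** The table gives the outcome in each setting. The original proofs concern the second and fourth rows.

| Statement | Setting | Outcome |
|---|---|---|
| Hyperbolicity | $\phi$ finite at $0$ | True as printed (Theorem 1a) |
| Hyperbolicity | $\phi=\ln$ | True given one wide field (Theorem 1b); false as printed (Theorem 2) |
| Capacity | Noise at the pattern | True under the printed hypotheses (Theorem 3a) |
| Capacity | Noise at the origin | True in a shell of bounded width (Theorem 3b); false as printed (Theorem 4) |

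**Organization.** Sections 2 and 3 fix the model and the geometry. Section 4 states the results, and Section 5 interprets them. Limitations and related works are in Appendices A and B. Appendices C and D contain complete proofs.

## 2. Neural Computing

**Tuning Curves.** The stimulus space is $\mathcal S=[0,L]^D$. Neuron $i\in[N]$ fires at rate
$$
\lambda_i(s)=\exp\left(-\frac{|s-p_i|^2}{2\sigma_i^2}\right).
$$
The centers $p_i$ are uniform on $\mathcal S$, the widths $\sigma_i$ are exponential with mean $\beta$, and all are independent. Thus the centers form a Poisson process conditioned on its count, with density $\rho=N/L^D$.

**Stimulus Distance.** For an increasing continuous function $\phi$ and a constant $C$, set
$$
K(s,s')=\sum_{i=1}^N\lambda_i(s)\lambda_i(s'),\qquad d_{ab}=C-\phi\big(K(s_a,s_b)\big).
$$
Taking the peak rate to be $1$ loses nothing. Another common peak rate can be absorbed into $\phi$, or into $C$ when $\phi=\ln$.

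## 3. Preliminary on Hyperbolic Geometry

**Four-Point Excess.** Draw $s_1,\dots,s_4$ uniformly from $\mathcal S$, independently of each other and of the fields. The excess $\Delta$ is the largest minus the second largest of
$$
d_{12}+d_{34},\qquad d_{13}+d_{24},\qquad d_{14}+d_{23}.
$$
The condition of Gromov (1987) is $\Delta\le2\delta$ for all quadruples. Statistical hyperbolicity asks for this with high probability.

**Hyperboloid Model.** Fix $\kappa=-\alpha^2$ with $\alpha>0$. On $\mathbb R^{d+1}$ let $\langle\mathbf x,\mathbf y\rangle_L=-x_0y_0+\sum_{k\ge1}x_ky_k$. The space $\mathbb H^d_\kappa$ is the sheet $\langle\mathbf x,\mathbf x\rangle_L=-\alpha^{-2}$, $x_0>0$. It has origin $\mathbf o$ and geodesic distance $d_g$. For a tangent vector $a$ at $\mathbf p$,
$$
\operatorname{Exp}_{\mathbf p}(a)=\cosh(\alpha|a|)\,\mathbf p+G(|a|)\,a,\qquad G(t)=\frac{\sinh\alpha t}{\alpha t}.
$$
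The function $G$ increases from $G(0)=1$. We work with the squared chord
$$
Q(\mathbf x,\mathbf y)=-\frac2{\alpha^2}-2\langle\mathbf x,\mathbf y\rangle_L=\frac4{\alpha^2}\sinh^2\frac{\alpha\,d_g(\mathbf x,\mathbf y)}2\ \ge\ d_g(\mathbf x,\mathbf y)^2. \tag{3.1}
$$

## 4. Hyperbolic Neural Population Geometry

### 4.1. Geometry of Neural Population Activities

Theorem 4.2 of Wu et al. makes the following assertion.

> **Hyperbolicity statement.** For every $\eta>0$ and $N=O((L/\beta)^D)$, some constant $\delta(\beta,\rho)$ satisfies $\Pr[\Delta>2\delta]<\eta$, and $\delta/L\to0$ as $L\to\infty$.

Their proof takes $\phi=\ln$ and works on the event $\mathcal A=\{\max_i\sigma_i\ge cL\}$, where $c>0$ is fixed.

**Theorem 1.** *Let $C_D=(2\pi)^D(2D)!$ and $q=C_DN(\beta/L)^{2D}$. For every $\tau>0$:*

*(a) If $\phi$ is finite at $0$, then*
$$\Pr\big[\Delta>2(\phi(\tau)-\phi(0))\big]\le 6q/\tau.$$

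*(b) If $\phi=\ln$, then*
$$\Pr\big[\Delta>2\ln(1+e^{D/c^2}\tau)\,\big|\,\mathcal A\big]\le 6q/\tau.$$

*Hence the hyperbolicity statement holds in case (a), and holds conditionally on $\mathcal A$ in case (b). In both cases one may even let $\delta\to0$ and $\eta\to0$ as $L\to\infty$.*

*Proof Sketch.* The mean overlap of two random stimuli is at most $q$, once the wide field in case (b) is set aside. That field contributes equally to all three pair sums. The full proof is in Appendix D.1.

The conditioning in (b) cannot be removed.

**Theorem 2.** *Let $\phi=\ln$, and fix $D\ge1$ and $\beta>0$. Let $L,N\to\infty$ with $N=O(L^D)$. Then*
$$
\Big(\frac{\beta\ln N}{L}\Big)^2\Delta
$$
*converges in distribution to an almost surely positive random variable. Consequently $\Pr[\Delta>2\delta]\to1$ whenever $\delta=o(L^2/\ln^2N)$. In particular, the hyperbolicity statement fails at every fixed density $\rho>0$ and for every $\eta\in(0,1)$.*

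*Proof Sketch.* The widest fields have width about $\beta\ln N$ and occur throughout $\mathcal S$. They make $-\ln K(s,s')$ close to $|s-s'|^2/(2\beta\ln N)^2$. Squared Euclidean distance has positive excess at almost every quadruple. The full proof is in Appendix D.2.

**Remark.** The original proof ends with success probability at least $1-\eta-\Pr[\mathcal A^c]$. Since $\Pr[\mathcal A]\le Ne^{-cL/\beta}\to0$, this lower bound is eventually negative.

### 4.2. Pattern Completion

Fix $M\ge2$ patterns $x_\nu\in T_{\mathbf o}\mathbb H^d_\kappa=\mathbb R^d$, with smallest norm $r_{\min}$ and largest norm $r_{\max}$. Put $\boldsymbol\xi_\nu=\operatorname{Exp}_{\mathbf o}(x_\nu)$. The Karcher-flow update of Wu et al. is
$$
H(\mathbf v)=\operatorname{Exp}_{\mathbf v}\Big(\sum_\nu w_\nu\operatorname{Exp}_{\mathbf v}^{-1}\boldsymbol\xi_\nu\Big),\qquad w_\nu\propto e^{\langle\mathbf v,\boldsymbol\xi_\nu\rangle_L}\propto e^{-Q(\mathbf v,\boldsymbol\xi_\nu)/2},
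$$
where the weights sum to $1$.

**Queries.** Take a uniform target $\mu$, a noise level $\sigma>0$ and a standard Gaussian tangent vector $z$. The main text of Wu et al. writes the query as $\operatorname{Exp}_{\boldsymbol\xi_\mu}(x_\mu+\sigma z)$, although $x_\mu$ is not tangent at $\boldsymbol\xi_\mu$. We treat both natural corrections:

- *Noise at the pattern:* $\mathbf v=\operatorname{Exp}_{\boldsymbol\xi_\mu}(\sigma z)$.
- *Noise at the origin:* $\mathbf v=\operatorname{Exp}_{\mathbf o}(x_\mu+\sigma z)$. Their proof uses this definition.

For fixed $\varepsilon>0$, let $P_{\rm rec}=\Pr[d_g(H(\mathbf v),\boldsymbol\xi_\mu)^2\le\varepsilon]$. The probability is over $\mu$ and $z$, and limits are taken as $d\to\infty$.

**The Chernoff Condition.** Put $y=x_\mu+\sigma z$. With the sign used in their appendix, Assumption 4.7 of Wu et al. concerns the gap
$$
|y-x_\nu|^2-|y-x_\mu|^2=|x_\mu-x_\nu|^2+2\sigma\langle z,x_\mu-x_\nu\rangle .
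$$
It requires mean at least $\gamma d$ and sub-Gaussian variance proxy at most $K_{\rm E}\sigma^2d$, for constants $\gamma,K_{\rm E}>0$. The gap is Gaussian, so these requirements say exactly that, for $\mu\ne\nu$,
$$
\text{(A1)}\quad|x_\mu-x_\nu|^2\ge\gamma d,\qquad\qquad\text{(A2)}\quad|x_\mu-x_\nu|^2\le K_{\rm E}d/4.
$$
Their Theorem 4.8 therefore reads as follows.

> **Capacity statement.** $P_{\rm rec}\to1$ under (A1), (A2) and
>
> (H1) $\sigma=O\big(r_{\min}\min\{d^{-1/2},\alpha e^{-\alpha r_{\min}}\}\big)$,
>
> (H2) $r_{\max}-r_{\min}=o\big(d/(\alpha r_{\min}^2)\big)$,
>
> (H3) $\ln M=\Theta\big(d\,e^{2\alpha r_{\min}}/(\alpha r_{\min})^2\big)$.

**Theorem 3.**

*(a) For noise at the pattern, the capacity statement holds.*

*(b) For noise at the origin, $P_{\rm rec}\to1$ whenever (A1) holds, $r_{\max}-r_{\min}=O(1)$ and $\sigma=O(d^{-1/2})$. In particular, (A1), (H1) and (H2) suffice if $r_{\min}=\Omega(d^{1/4})$.*

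The proof is in Appendix D.3. Part (b) needs neither (A2) nor any hypothesis on $M$, and it permits far more noise than (H1). The threshold $d^{1/4}$ cannot be lowered.

**Theorem 4.** *Consider noise at the origin, and let $1\le r=o(d^{1/4})$. There are patterns and noise levels satisfying (A1), (A2), (H1) and (H2), with $r_{\min}=r$ and $\ln M=\Theta(d)$, for which $P_{\rm rec}\to0$. For constant $r$ they also satisfy (H3), so the capacity statement is false.*

The proof is in Appendix D.4. A single pattern near the origin captures almost every query.

**Remark.** The original argument compares a penalty containing $e^{2\alpha r_{\max}}$ with a signal containing $e^{2\alpha r_{\min}}$. Its "width–amplification tradeoff" corollary asserts that (H2) makes the penalty negligible. However, (H2) allows $e^{2\alpha(r_{\max}-r_{\min})}$ to grow faster than any power of $d$.

## 5. Discussion

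**Structure of the Population Code.** Theorem 1 uses only the $2D$-th moment of the widths, so it does not single out the exponential law. The tree it finds is a star: random stimuli share almost no activity outside the one wide field, if there is one. Without that field, the rescaled logarithmic distance converges to squared Euclidean distance.

**Memory Capacity.** Conditions (A1) and (A2) force $\ln M=O(d)$ at every radius, by (D.1) below. They are therefore incompatible with (H3) when $r_{\min}\to\infty$. Theorem 3 guarantees recall, but no doubly exponential family of patterns satisfies the Chernoff condition.

---

# Supplementary Materials

## A. Limitations

Theorems 1(a) and 3(a) establish the printed conclusions, but in settings other than those of the original proofs. In the original settings we prove the corrected Theorems 1(b) and 3(b). The memory results keep the curvature fixed and the patterns deterministic. The counterexamples are asymptotic, and we have not rerun the simulations of Wu et al.

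## B. Related Works

**Neural Population Geometry.** The models are those of Wu et al. (2026). In Theorem 1(b) we keep their idea of separating one wide field and applying Markov's inequality to the remainder. Our change is to estimate the remainder by averaging over stimuli, which gives a mean of $O(L^{-D})$ where they obtain $O(1)$. Hyperbolicity for randomly sampled points was studied earlier by Chatterjee and Sloman (2019).

**Associative Memory Models.** Ramsauer et al. (2020) deduce one-step retrieval from a softmax margin, and Wu et al. adapt this to the Karcher update. Lemma C.2 is a version of that step, proved here directly. Hu et al. (2024) relate capacity to spherical codes. Balasubramanian and Shi (2026) prove recall and capacity results on manifolds for a different, compactly supported kernel. Lemma C.1 is the classical hyperbolic law of cosines, and the packing bounds are standard. We know of no earlier simplification or correction of the two statements considered here.

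## C. Additional Background

**Lemma C.1 (Law of cosines).** *Let $a,b$ be tangent at $\mathbf p$, and put $h=\big||a|-|b|\big|$. Then*
$$
Q(\operatorname{Exp}_{\mathbf p}a,\operatorname{Exp}_{\mathbf p}b)=G(h/2)^2h^2+G(|a|)G(|b|)\big(|a-b|^2-h^2\big). \tag{C.1}
$$
*In particular, if $0\le r\le|a|,|b|\le R$, then*
$$
G(r)^2\big(|a-b|^2-(R-r)^2\big)\le Q(\operatorname{Exp}_{\mathbf p}a,\operatorname{Exp}_{\mathbf p}b)\le G(R)^2|a-b|^2. \tag{C.2}
$$

*Proof.* The formula for $\operatorname{Exp}_{\mathbf p}$ and the subtraction formula for $\cosh$ give
$$
-\langle\operatorname{Exp}_{\mathbf p}a,\operatorname{Exp}_{\mathbf p}b\rangle_L=\alpha^{-2}\cosh(\alpha h)+G(|a|)G(|b|)\big(|a||b|-\langle a,b\rangle\big).
$$
Insert this into (3.1) and use $2(|a||b|-\langle a,b\rangle)=|a-b|^2-h^2$ to get (C.1). Both terms of (C.1) are nonnegative and $G$ is increasing, which gives (C.2). ∎

**Lemma C.2 (Recall).** *Suppose $\mathbf v$ and all patterns lie within distance $R$ of $\mathbf o$. If $Q(\mathbf v,\boldsymbol\xi_\nu)-Q(\mathbf v,\boldsymbol\xi_j)\ge2\Gamma$ for all $\nu\ne j$, then*
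$$
d_g(H(\mathbf v),\boldsymbol\xi_j)\le4R\,G(2R)\,Me^{-\Gamma}.
$$

*Proof.* The vectors $u_\nu=\operatorname{Exp}_{\mathbf v}^{-1}\boldsymbol\xi_\nu$ have norm at most $2R$, and so does $\bar u=\sum_\nu w_\nu u_\nu$. For $\nu\ne j$ we have $w_\nu\le w_\nu/w_j\le e^{-\Gamma}$. Hence $|\bar u-u_j|\le4RMe^{-\Gamma}$. Apply $d_g\le\sqrt Q$ and the upper bound of (C.2) at $\mathbf p=\mathbf v$. ∎

## D. Proof of Main Text Results

### D.1. Proof of Theorem 1

If $d_{ab}=f_a+f_b-e_{ab}$ with $0\le e_{ab}\le\delta$ for all six pairs, then $\Delta\le2\delta$. Indeed, every pair sum lies in $[F-2\delta,F]$, where $F=f_1+\dots+f_4$.

For $a\ne b$, independence of the stimuli gives
$$
\mathbb E\big[\lambda_i(s_a)\lambda_i(s_b)\mid p_i,\sigma_i\big]=\Big(L^{-D}\int_{\mathcal S}\lambda_i\Big)^2\le\frac{(2\pi)^D\sigma_i^{2D}}{L^{2D}}.
$$
Since $\mathbb E\sigma_i^{2D}=(2D)!\,\beta^{2D}$, each neuron contributes at most $q/N$ to the mean overlap.

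(a) By Markov's inequality, all six overlaps are at most $\tau$ with probability at least $1-6q/\tau$. Take $f_a=(C-\phi(0))/2$ and $e_{ab}=\phi(K(s_a,s_b))-\phi(0)$.

(b) Condition on $j$ being the first index with $\sigma_j\ge cL$. These events partition $\mathcal A$. Earlier widths are conditioned to be below $cL$, which lowers their moments, and later widths are unaffected. So $K'_{ab}=\sum_{i\ne j}\lambda_i(s_a)\lambda_i(s_b)$ has conditional mean at most $q$. All six such sums are at most $\tau$ with conditional probability at least $1-6q/\tau$. Since $\lambda_j\ge e^{-D/(2c^2)}$ on $\mathcal S$, we may then take
$$
f_a=\frac C2-\ln\lambda_j(s_a),\qquad e_{ab}=\ln\Big(1+\frac{K'_{ab}}{\lambda_j(s_a)\lambda_j(s_b)}\Big)\le\ln(1+e^{D/c^2}\tau).
$$

For the last assertions, suppose $N\le B(L/\beta)^D$, that is, $\rho\beta^D\le B$. Then $q\le C_DB^2/N\le C_DB^2$. The choice $\tau=7C_DB^2/\eta$ gives failure probability below $\eta$, with $\delta$ independent of $L$. Also $q\le C_DB(\beta/L)^D\to0$, so the choice $\tau=\sqrt q$ sends both $\delta$ and the failure probability to zero. ∎

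### D.2. Proof of Theorem 2

Put $\ell=\beta\ln N$, so that $\Pr[\sigma_i>t\ell]=N^{-t}$. Fix $\theta\in(0,1)$, and cut $\mathcal S$ into $k=k(\theta,D)$ congruent cubes of diameter at most $\theta L$. Outside an event of probability at most $N^{-\theta}+ke^{-N^\theta/k}\to0$, both of the following hold:

- Every width is at most $(1+\theta)\ell$.
- Every cube contains the center of a field of width greater than $(1-\theta)\ell$.

For $s,s'\in\mathcal S$ with midpoint $m$, the parallelogram identity gives
$$
\lambda_i(s)\lambda_i(s')=\exp\Big(-\frac{|s-s'|^2/4+|m-p_i|^2}{\sigma_i^2}\Big).
$$
Bound $K$ above using the first property. Bound it below by the single field that the second property provides in the cube containing $m$. For all $s,s'$ simultaneously, we get
$$
\frac{|s-s'|^2}{4(1+\theta)^2\ell^2}-\ln N\ \le\ -\ln K(s,s')\ \le\ \frac{|s-s'|^2/4+\theta^2L^2}{(1-\theta)^2\ell^2}.
$$
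Now $\ell^2\ln N/L^2\to0$, $|s-s'|^2\le DL^2$, and $\theta$ is arbitrary. Therefore
$$
\sup_{s,s'}\Big|-\frac{\ell^2}{L^2}\ln K(s,s')-\frac{|s-s'|^2}{4L^2}\Big|\to0\quad\text{in probability}.
$$

The excess is a Lipschitz, positively homogeneous function of the six distances, and it does not depend on $C$. Hence $(\ell/L)^2\Delta-\Delta_0\to0$ in probability, where $\Delta_0$ is the excess of $\frac14|y_a-y_b|^2$ at the points $y_a=s_a/L$. These points are independent and uniform on $[0,1]^D$, so the law of $\Delta_0$ does not depend on $L$.

Up to relabeling, two of the pair sums defining $\Delta_0$ differ by $\frac12\langle y_1-y_4,y_3-y_2\rangle$. This nonzero polynomial vanishes with probability zero, so $\Delta_0>0$ almost surely. Thus $\Pr[\Delta>2\delta]\to1$ whenever $\delta\ell^2/L^2\to0$, which includes every $\delta=O(L)$. ∎

The same failure holds for an unconditioned Poisson process of density $\rho$. One conditions on its count and uses $N/(\rho L^D)\to1$ in probability.

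### D.3. Proof of Theorem 3

By the law of large numbers, $\Pr[|z|\le2\sqrt d]\to1$. We work on this event and take $d$ large. All estimates are uniform in $\mu$ and $z$.

(a) By (A1), the open balls of radius $\sqrt{\gamma d}/2$ about the patterns are disjoint. By (A2), they lie in one ball of radius $(\sqrt{K_{\rm E}d}+\sqrt{\gamma d})/2$. Comparing volumes gives
$$
M\le\big(1+\sqrt{K_{\rm E}/\gamma}\big)^d. \tag{D.1}
$$
So (H3) forces $e^{2\alpha r_{\min}}/r_{\min}^2=O(1)$, that is, $r_{\min}=\Theta(1)$. Then (H1) gives $d_g(\mathbf v,\boldsymbol\xi_\mu)=\sigma|z|=O(1)$, and (H2) gives $r_{\max}=o(d)$.

The map $\operatorname{Exp}_{\mathbf o}$ does not decrease distances, because the metric in polar coordinates is $dt^2+G(t)^2t^2d\omega^2$ with $G\ge1$. Hence $d_g(\mathbf v,\boldsymbol\xi_\nu)\ge\sqrt{\gamma d}-O(1)$ for $\nu\ne\mu$. By (3.1), Lemma C.2 applies with $j=\mu$, $R=d$ and $\Gamma=e^{\alpha\sqrt{\gamma d}/2}$. The recall error is at most $e^{O(d)-\Gamma}\to0$.

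(b) Write $r=r_{\min}$, and choose a constant $b$ bounding both $r_{\max}-r$ and $2\sigma\sqrt d$. By (A1), $2r_{\max}\ge\sqrt{\gamma d}$, so $r\to\infty$. The vector $y=x_\mu+\sigma z$ and all patterns have norms in $[r-b,r+2b]$. For $\nu\ne\mu$, (C.2) gives
$$
\begin{aligned}
Q(\mathbf v,\boldsymbol\xi_\nu)-Q(\mathbf v,\boldsymbol\xi_\mu)&\ge G(r-b)^2\big[(\sqrt{\gamma d}-b)^2-9b^2\big]-G(r+2b)^2b^2\\
&\ge\tfrac12\gamma d\,G(r-b)^2,
\end{aligned}
$$
because $G(r+2b)/G(r-b)\to e^{3\alpha b}$.

The unit balls about the patterns are disjoint and lie in the ball of radius $2r$ about $0$, so $M\le(2r)^d$. Lemma C.2 with $R=2r$ now yields
$$
d_g(H(\mathbf v),\boldsymbol\xi_\mu)\le\exp\Big(O(dr)-\tfrac14\gamma d\,G(r-b)^2\Big)\to0,
$$
since $G(r-b)^2/r\to\infty$.

Finally, assume (A1), (H1), (H2) and $r=\Omega(d^{1/4})$. Then (H2) gives $r_{\max}-r=o(\sqrt d)$, and $2r_{\max}\ge\sqrt{\gamma d}$ gives $r=\Omega(\sqrt d)$. A second use of (H2) gives $r_{\max}-r=o(1)$. By (H1), $\sigma=O(re^{-\alpha r})=o(d^{-1/2})$. So the case just proved applies. ∎

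### D.4. Proof of Theorem 4

**Patterns.** A $\mathrm{Binomial}(d,\frac12)$ variable is at most $d/4$ with probability at most $e^{-d/8}$ (Hoeffding, 1963). Greedy selection, as in Gilbert (1952), therefore gives at least $e^{d/8}$ codewords in $\{\pm1\}^d$ with pairwise Hamming distances at least $d/4$. Their norms equal $\sqrt d$, and their squared Euclidean distances lie in $[d,4d]$.

Store these codewords and one further pattern $x_0$ of norm $r$. Set
$$
\sigma=r\min\{d^{-1/2},\alpha e^{-\alpha r}\}.
$$
For large $d$, (A1) and (A2) hold with $\gamma=1/2$ and $K_{\rm E}=16$. Condition (H1) holds by construction, and (H2) holds because $r^2=o(\sqrt d)$. We have $\ln M=\Theta(d)$, which is (H3) when $r$ is constant. Note also that $\sigma\to0$ and $\ln(1/\sigma)=o(\sqrt d)$.

**Queries.** Let $z_\perp$ be the component of $z$ orthogonal to $x_\mu$. With probability tending to $1$, the target is a codeword, $|z|\le2\sqrt d$ and $|z_\perp|\ge1$. On this event $y=x_\mu+\sigma z$ has norm $(1+o(1))\sqrt d$.

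We claim that, for large $d$, every codeword $x_\nu$ satisfies
$$
|y-x_\nu|^2-(|y|-\sqrt d)^2\ge\sigma^2/2. \tag{D.2}
$$
For $\nu\ne\mu$, the left side is at least $d(1-2\sigma)^2-4\sigma^2d=d(1-4\sigma)$. For $\nu=\mu$, let $\vartheta$ be the angle between $y$ and $x_\mu$. The left side then equals
$$
2|y|\sqrt d\,(1-\cos\vartheta)\ge|y|\sqrt d\,\sin^2\vartheta=\frac{\sqrt d}{|y|}\sigma^2|z_\perp|^2\ge\frac{\sigma^2}2.
$$

**Recall.** By (C.1) and (D.2), every codeword, including the target, has
$$
Q(\mathbf v,\boldsymbol\xi_\nu)\ge G(|y|)\,G(\sqrt d)\,\sigma^2/2=e^{(2+o(1))\alpha\sqrt d}.
$$
On the other hand, $d_g(\mathbf v,\boldsymbol\xi_0)\le|y|+r$, so (3.1) gives $Q(\mathbf v,\boldsymbol\xi_0)\le e^{(1+o(1))\alpha\sqrt d}$. Lemma C.2 applies with $j=0$, $R=2\sqrt d$ and $\Gamma=e^{\alpha\sqrt d}$, and gives
$$
d_g(H(\mathbf v),\boldsymbol\xi_0)\le e^{O(d)-\Gamma}\to0.
$$
But $d_g(\boldsymbol\xi_0,\boldsymbol\xi_\mu)\ge\sqrt d-r\to\infty$. Hence $P_{\rm rec}\to0$. ∎

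The same proof works for any fixed positive multiple of $\sigma$ and any subcode whose size tends to infinity. Shrinking the implied constants in (H1) and (H3) therefore does not restore the capacity statement.
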